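# Inertial Gradient Dynamics on Hadamard Manifolds: Failure of Minimization and the Critical Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order gradient dynamics with damping $\alpha/t^\theta$ for geodesically convex functions, without assuming that trajectories are bounded. In Euclidean space, these dynamics minimize every smooth convex function that has a minimizer exactly when $\theta\le1$. We prove that on a symmetric space of noncompact type the critical exponent is $1/2$ in rank one and $1/3$ in higher rank. It is also $1/3$ for positive definite matrices of size at least three. Up to and including the critical exponent, every trajectory converges to a minimizer and the values converge at the rate $o(t^{-1-\theta})$. Beyond it, the values need not converge to the minimum. In particular, for every $\alpha>0$, the Riemannian Nesterov flow with damping $\alpha/t$ fails to minimize some smooth convex function on the hyperbolic plane.

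## 1 Introduction

Many problems in statistics and matrix analysis take the form
$$\min_{x\in\mathcal M}f(x),$$
where $\mathcal M$ is a Hadamard manifold and $f$ is geodesically convex. The main examples are hyperbolic space $\mathbb H^n$ and the manifold $\mathbb P^n_{++}$ of positive definite matrices with the affine-invariant metric. Momentum methods for such problems are modeled by
$$\nabla\dot X(t)+\gamma(t)\dot X(t)+\operatorname{grad}f(X(t))=0,\qquad X(0)=x_0,\quad\dot X(0)=0. \tag{1}$$

In Euclidean space, $\gamma(t)=\alpha/t$ gives the model of Nesterov's method due to Su, Boyd and Candès (2014). A single value of $\alpha$ serves for all objectives and initial points. More generally, Cabot, Engler and Gadat (2009) show that the values converge to the minimum for non-increasing $\gamma$ with $\int^\infty\gamma=\infty$.

On manifolds, Alimisis et al. (2020) and Natu et al. (2023) recover the Euclidean guarantees for $\gamma(t)=\alpha/t$. They assume that the trajectory stays in a bounded set, whose diameter enters the choice of $\alpha$. Under this assumption, Natu et al. obtain a polynomial rate for every $\alpha>0$. This leaves a basic question unanswered: *which dampings make (1) an optimization method on a curved space, when nothing is known about the location of the minimizers?*

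For $\gamma(t)=\alpha/t^\theta$, we answer this question on all symmetric spaces of noncompact type. The answer depends only on the rank. The first row below is classical.

| Space | Always minimizes if and only if | Best rate among these dampings |
|---|---|---|
| $\mathbb R^n$ | $\theta\le1$ | $o(t^{-2})$ |
| Rank one, such as $\mathbb H^n$ | $\theta\le1/2$ | $o(t^{-3/2})$ |
| Rank at least two, and $\mathbb P^n_{++}$ for $n\ge3$ | $\theta\le1/3$ | $o(t^{-4/3})$ |

Our contributions are the following.

(i) On every Hadamard manifold with curvature bounded below, we prove convergence of the trajectory and the rate $o(t^{-1-\theta})$ for $\theta\le1/3$. In pinched negative curvature, this holds for $\theta\le1/2$. Any $\alpha>0$ is allowed, and boundedness is part of the conclusion.

(ii) Beyond these exponents, we construct convex functions with Lipschitz gradient and with minimizers for which the values along (1) do not converge to the minimum. This includes $\gamma(t)=\alpha/t$ for every $\alpha>0$.

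(iii) In rank one, we characterize all non-increasing dampings that always minimize. The Euclidean condition $\int^\infty\gamma=\infty$ becomes $\int^\infty\gamma(t)t^{-1/2}dt=\infty$.

The exponents have a mechanical explanation. In negative curvature, a particle with speed $v$ can slide along a level set while centrifugal force balances a slope of order $v^2$. At distance $R$ from the minimizers, convexity only forces a slope of order $1/R$. The particle can therefore hover with $v^2\approx1/R$ and dissipate very little energy. In higher rank it can recede while hovering, so that $R\approx tv$ and $v^2\approx t^{-2/3}$. In rank one, reaching distance $R$ requires $\int v^2\gtrsim R$, which leads to $v^2\approx t^{-1/2}$.

## 2 Related Work

In Hilbert spaces, the use of the energy together with the distance to a minimizer goes back to Alvarez (2000). For $\gamma(t)=\alpha/t$ with $\alpha>3$, Attouch et al. (2018) prove weak convergence of trajectories and May (2017) proves the rate $o(t^{-2})$. For $\theta<1$, the Hilbert space analog of Theorem 5.2 can be found in Attouch and Cabot (2017). Jang and Ryu (2025) prove point convergence for $\alpha=3$, and Morteza (2026) constructs escaping trajectories for $\alpha<3$. The preprint arXiv:2612.36924 uses convex walls to produce non-convergent trajectories. In these Euclidean examples the values still converge to the minimum.

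In the Riemannian setting, the closest work is Natu et al. (2023). Suppose that the curvature is at least $-\kappa^2$ and the trajectory stays in a set of diameter $D$. With $\delta=1+2\kappa D\coth(\kappa D)$, they prove convergence and the rate $o(t^{-2})$ for $\alpha>\delta$, and the rate $O(t^{-2\alpha/\delta})$ otherwise. Zhou (2026) proves containment for a time-shifted system, with $\alpha$ chosen according to the initial distance to a minimizer. Theorem 5.4 shows that for (1) no choice of $\alpha$ independent of the instance guarantees even convergence of the values.

Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) prove oracle lower bounds in negative curvature. These concern families of problems of growing radius, and they do not prevent a method from converging on each fixed problem. The idea of prescribing gradients through small bumps on a strongly convex background, which we use in Section 5.4, appears in the latter work.

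## 3 Preliminaries from Riemannian Geometry

The facts recalled here can be found in Eberlein (1996) and Helgason (1978).

**Hadamard manifolds.** A Hadamard manifold is a complete, simply connected, finite-dimensional Riemannian manifold with sectional curvature $K\le0$. We always assume $K\ge-\kappa^2$ for some $\kappa>0$. We call $\mathcal M$ *pinched* if also $K\le-k^2$ for some $k>0$. Convexity always means geodesic convexity. A function is *$L$-smooth* if its gradient is $L$-Lipschitz with respect to parallel transport.

**Convex sets.** For a non-empty closed convex set $\mathcal C$, the distance $d_{\mathcal C}$ is convex and the projection $\pi_{\mathcal C}$ is 1-Lipschitz. If $\mathcal M$ is pinched and $\sigma$ is a geodesic segment, then along any $C^1$ curve
$$\Big\|\frac{d}{dt}\pi_\sigma X\Big\|\le\frac{\|\dot X\|}{\cosh(k\,d_\sigma(X))}\quad\text{almost everywhere.}\tag{2}$$
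For a complete geodesic, this is Jacobi field comparison. The projection onto a segment is the projection onto its complete geodesic, followed by truncation.

**Lemma 3.1.** *Let $\varphi\in C^2[0,\infty)$ satisfy $\varphi'(0)=0$, $\varphi'\le a$ and $0\le\varphi''\le b$. Then $\varphi\circ d_{\mathcal C}$ is convex, $a$-Lipschitz and $(b+\kappa a)$-smooth. Its gradient vanishes on $\mathcal C$ and equals $-\varphi'(d_{\mathcal C})\operatorname{Log}_x(\pi_{\mathcal C}x)/d_{\mathcal C}$ elsewhere.*

*Proof.* Only smoothness needs an argument. Since $\kappa\coth(\kappa r)\le\kappa+1/r$, Hessian comparison bounds the Hessian of $\varphi(d(\cdot,z))$ by $L=b+\kappa a$. The infimum of these functions over $z\in\mathcal C$ therefore becomes concave along unit-speed geodesics after subtracting $Ls^2/2$. A convex function with this property is $L$-smooth (Azagra and Ferrera, 2015). ∎

We fix a $C^\infty$ function $\chi$ on $\mathbb R$ with $0\le\chi''\le1$, $\chi(r)=0$ for $r\le0$, and $\chi(r)=r-1$ for $r\ge2$.

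**Symmetric spaces.** The rank of a symmetric space of noncompact type is the largest dimension of a totally geodesic Euclidean subspace. Every such space contains a totally geodesic hyperbolic plane, and those of rank one are pinched. Their Busemann functions are convex and $C^\infty$, with unit gradient and uniformly bounded Hessian. Each unit tangent vector is the gradient of a unique Busemann function vanishing at its base point, and this function depends continuously on the vector in $C^1_{\rm loc}$. The manifold $\mathbb P^n_{++}$ is the product of $\mathbb R$ and $SL_n/SO_n$, and the latter has rank $n-1$.

## 4 Problem Setting

**Assumption 1.**

i) $\mathcal M$ is a Hadamard manifold with $K\ge-\kappa^2$.

ii) $f$ is *admissible*: it is convex, it is $L$-smooth for some $L$, and it attains its minimum $f^\star$.

iii) $\gamma:(0,\infty)\to(0,\infty)$ is $C^1$ and non-increasing.

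This assumption is in force throughout.

**Definition 1.** A solution is a curve $X\in C^1[0,\infty)\cap C^2(0,\infty)$ satisfying (1). The damping $\gamma$ is *minimizing on $\mathcal M$* if $f(X(t))\to f^\star$ for every admissible $f$ and every $x_0$.

We write $v=\|\dot X\|$. The energy and its derivative are
$$W=\tfrac12v^2+f(X)-f^\star,\qquad\dot W=-\gamma v^2.\tag{3}$$

**Proposition 4.1.** *System (1) has a unique solution.*

*Proof.* In a chart, (1) reads $\ddot x+\gamma\dot x=G(x,\dot x)$ with $G$ locally Lipschitz. Together with the initial condition, this is equivalent to
$$\dot x(t)=\int_0^te^{-\int_s^t\gamma}\,G(x(s),\dot x(s))\,ds.$$
The kernel is at most one, so the contraction principle applies on a short interval. By (3) the speed is bounded, and completeness gives a unique global continuation. ∎

The Hessian of the squared distance is unbounded in negative curvature, which is why the diameter appears in $\delta$. We use instead
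$$\phi_{\mathcal C}(t)=\sqrt{1+d_{\mathcal C}(X(t))^2},\qquad|\dot\phi_{\mathcal C}|\le v.$$

**Lemma 4.2.** *Let $A=\kappa+3/2$. If $f\le f^\star+c$ on a closed convex set $\mathcal C$, then $\dot\phi_{\mathcal C}$ is locally Lipschitz on $(0,\infty)$ and, almost everywhere,*
$$\ddot\phi_{\mathcal C}+\gamma\dot\phi_{\mathcal C}+\frac{W-c}{\phi_{\mathcal C}}\le Av^2.\tag{4}$$

*Proof.* Lemma 3.1 with $a=b=1$ and equation (1) give
$$\ddot\phi_{\mathcal C}+\gamma\dot\phi_{\mathcal C}\le(1+\kappa)v^2+\frac{\langle\operatorname{Log}_X\pi_{\mathcal C}X,\operatorname{grad}f(X)\rangle}{\phi_{\mathcal C}}.$$
By convexity, the numerator is at most $f(\pi_{\mathcal C}X)-f(X)\le c-W+v^2/2$. ∎

From now on, $z$ is a minimizer and $\phi=\phi_{\{z\}}$, which satisfies (4) with $c=0$. The letter $C$ denotes constants that may change from line to line. The next lemma is the source of the larger exponent in the pinched case.

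**Lemma 4.3.** *Let $\mathcal M$ be pinched and $T\ge1$. Let $\sigma$ be the segment from $z$ to the midpoint of $z$ and $X(T)$. Then*
$$\ddot\phi_\sigma+\gamma\dot\phi_\sigma+\frac{W}{2\phi_\sigma}\le Av^2\quad\text{a.e. on }[1,T],\tag{5}$$
$$d(z,X(T))\le2d(z,X(1))+C\int_1^T\frac{v}{\sqrt{\phi_\sigma}}\,dt,\tag{6}$$
*where $C$ depends only on $k$.*

*Proof.* On $\sigma$, convexity gives $f-f^\star\le W(T)/2\le W(t)/2$ for $t\le T$. Thus (4) implies (5). The point $\pi_\sigma X(1)$ is within $d(z,X(1))$ of $z$, whereas $\pi_\sigma X(T)$ is the midpoint. Integrating (2) and using $1/\cosh(kr)\le C(1+r^2)^{-1/4}$ gives (6). ∎

## 5 Main Results

Theorems 5.1 and 5.2 give sufficient conditions for minimization and convergence. Theorems 5.4 and 5.6 give matching counterexamples, and Corollary 5.7 combines them.

### 5.1 Minimization for general damping

**Theorem 5.1.** *The damping $\gamma$ is minimizing on $\mathcal M$ if $\int_1^\infty\gamma(t)t^{-2/3}dt=\infty$. If $\mathcal M$ is pinched, it suffices that $\int_1^\infty\gamma(t)t^{-1/2}dt=\infty$.*

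*Proof.* Suppose that $W$ has a positive limit, and put $I(T)=1+\int_1^Tv^2$. Since $\gamma$ is non-increasing, integration by parts gives
$$\int_1^T\gamma\dot h\ge-\gamma(1)h(1)\quad\text{for every }C^1\text{ function }h\ge0.\tag{7}$$
The speed is bounded, so integrating (4) gives $\int_1^T1/\phi\le CI(T)$. Hence
$$T-1\le C\,I(T)\max_{[1,T]}\phi.\tag{8}$$
By the Cauchy–Schwarz inequality, $\max_{[1,T]}\phi\le C\sqrt{TI(T)}$. Thus $I(T)\ge cT^{1/3}$ for some $c>0$ and all $T\ge1$.

In the pinched case, (5) similarly gives $\int_1^T1/\phi_\sigma\le CI(T)$. The constant is independent of $T$ because $\phi_\sigma(1)\le\phi(1)$. Then (6) gives $\phi(T)\le CI(T)$, and (8) yields $I(T)\ge cT^{1/2}$.

Let $b=1/3$ or $b=1/2$ accordingly. Applying (7) to $h=I-ct^b$, we obtain
$$W(1)\ge\int_1^T\gamma v^2\ge cb\int_1^T\gamma(t)t^{b-1}dt-\gamma(1).$$
The right side is unbounded, which is a contradiction. ∎

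### 5.2 Convergence rate and convergence of the trajectory

**Theorem 5.2.** *Let $\gamma(t)=\alpha/t^\theta$ with $\alpha>0$. Assume that $0<\theta\le1/3$, or that $\mathcal M$ is pinched and $0<\theta\le1/2$. Then $X(t)$ converges to a minimizer and*
$$f(X(t))-f^\star=o(t^{-1-\theta}).$$

*Proof.* We first show that
$$\phi(T)=o(T^{1-\theta}).\tag{9}$$
We use a consequence of dominated convergence: if $h\ge0$ and $\int_1^\infty t^{-\theta}h<\infty$, then $\int_1^Th=o(T^\theta)$.

By (3), this applies to $h=v^2$. The Cauchy–Schwarz inequality then gives $\phi(T)=o(T^{(1+\theta)/2})$, which proves (9) when $\theta\le1/3$.

Now let $\mathcal M$ be pinched. We may assume $W>0$, since otherwise $X$ is eventually constant. For large $T$, let $T'$ be the last time in $[1,T]$ with $W(T')\ge T^{-2}$. Then $d(X(T'),X(T))\le\sqrt2$. Apply Lemma 4.3 at time $T'$. By (3),
$$\frac{\ddot\phi_\sigma+\gamma\dot\phi_\sigma}{\sqrt W}=\frac{d}{dt}\frac{\dot\phi_\sigma}{\sqrt W}+\frac{\gamma\dot\phi_\sigma}{\sqrt W}\Big(1-\frac{v^2}{2W}\Big),\qquad|\dot\phi_\sigma|\le v\le\sqrt{2W}.$$
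Dividing (5) by $\sqrt W$ and integrating therefore gives
$$\int_1^{T'}\frac{\sqrt W}{2\phi_\sigma}\le A\int_1^{T'}\frac{v^2}{\sqrt W}+2\sqrt2+\int_1^{T'}\frac{\gamma v}{\sqrt W}.$$
The first integral on the right is $o(T^\theta)$, because $\int_1^\infty\gamma v^2/\sqrt W\le2\sqrt{W(1)}$. The last one is at most
$$\Big(\int_1^T\gamma\Big)^{1/2}\Big(\log\frac{W(1)}{W(T')}\Big)^{1/2}=O\big(\sqrt{T^{1-\theta}\log T}\big).$$
Since $2v/\sqrt{\phi_\sigma}\le v^2/\sqrt W+\sqrt W/\phi_\sigma$, inequality (6) proves (9) when $\theta\le1/2$.

Next, consider the Lyapunov function
$$\mathcal E=\frac A\alpha t^{2\theta}W+t^\theta\dot\phi+(\alpha-\theta t^{\theta-1})\phi.$$
From (3) and (4),
$$\dot{\mathcal E}\le-\frac{t^\theta W}{\phi}\Big(1-\frac{2\theta A}{\alpha}\frac{\phi}{t^{1-\theta}}\Big)+\theta(1-\theta)t^{\theta-2}\phi.$$
For large $t$, the bracket is at least $1/2$ by (9). Moreover, for large $t$,
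$$\mathcal E\ge\frac A\alpha t^{2\theta}W-\sqrt{2t^{2\theta}W}+\frac\alpha2\phi\ge\frac\alpha2\phi-\frac{\alpha}{2A}\ge\frac\alpha6\phi.$$
Consequently,
$$\dot{\mathcal E}+\frac{t^\theta W}{2\phi}\le\frac6\alpha t^{\theta-2}\mathcal E.$$
Since $t^{\theta-2}$ is integrable at infinity, $\mathcal E$ has a finite limit, $\phi$ is bounded, and $\int_1^\infty t^\theta W<\infty$. As $W$ is non-increasing, integration over $[t/2,t]$ gives $W=o(t^{-1-\theta})$.

It follows that $\mathcal E-\alpha\phi\to0$. Hence $d(X(t),z)$ has a limit for every minimizer $z$. The bounded trajectory has a cluster point, which is a minimizer. Taking this point as $z$ proves convergence. ∎

**Proposition 5.3.** *Let $\gamma(t)=\alpha/t^\theta$ with $0<\theta<1$. For every $\beta>1+\theta$, there are an admissible $f$ and a solution with $f(X(t))-f^\star\sim ct^{-\beta}$, where $c>0$.*

*Proof.* Let $q=(\beta+1+\theta)/2>1+\theta$, and define
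$$g(t)=(1+t^2)^{-q/2},\qquad v(t)=\int_0^te^{-\int_s^t\gamma}g(s)\,ds,\qquad r(t)=\int_t^\infty v.$$
Then $v\sim t$ at zero and $v\sim t^{\theta-q}/\alpha$ at infinity. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(r(t))=g(t)$. Its second derivative $-\dot g/v$ is non-negative and extends continuously to $[0,r(0)]$. Extend $\varphi$ so that Lemma 3.1 applies, and let $f=\varphi(d(\cdot,z))$ for some point $z$. The radial curve at distance $r(t)$ from $z$ solves (1), and $f(X(t))=\int_t^\infty gv\sim ct^{-\beta}$. ∎

### 5.3 Failure of minimization on the hyperbolic plane

**Theorem 5.4.** *Assume that $\int_1^\infty\gamma(t)t^{-1/2}dt<\infty$ and that $\mathcal M$ contains a totally geodesic hyperbolic plane. Then there are a Lipschitz admissible $f$, an unbounded solution $X$ and $c>0$ such that*
$$f(X(t))\ge f^\star+c$$
*outside a set of times whose intersection with $[0,T]$ has measure $O(\sqrt T)$.*

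*On $\mathbb H^2$, the function $f$ can be taken $C^\infty$. If $\mathcal M$ contains a totally geodesic product of two isometric hyperbolic planes, as $\mathbb P^n_{++}$ does for $n\ge4$, then the inequality can be made to hold for all large $t$.*

Multiplying the metric and $f$ by the same constant leaves (1) unchanged, so we take the plane to have curvature $-1$. For a closed half-plane $D$, let $r_D$ be the distance to the complementary half-plane. We call
$$\varepsilon\chi(r_D)\ \text{ a ramp},\qquad\varepsilon\chi(\varepsilon^{-1/4}r_D)\ \text{ a mirror}.$$
Both are convex and $C^\infty$ on $\mathbb H^2$, and they vanish outside $D$. A mirror reflects particles of speed about $\sqrt\varepsilon$; see Lemma A.1.

The trajectory will climb a long ramp, hover near the top while time doubles, and come down with almost all of its energy.

**Lemma 5.5.** *Under the assumption on $\gamma$ in Theorem 5.4, there is a constant $C$ such that the following holds for all large $T$, with $\varepsilon=T^{-1/2}$. Suppose that at time $T$ a particle enters a half-plane $\Omega$ along the inner normal, with kinetic energy in $[1,2]$.*

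*Then there are a sum $g$ of one ramp and two mirrors with parameter $\varepsilon$, a half-plane $\Omega'\subset\Omega$ at distance at least $1/C$ from $\partial\Omega$, and a time $T'\in[2T,2T+C\sqrt T]$ with these properties. The function $g$ is supported in $\Omega\setminus\Omega'$, and its trajectory satisfies:*

*(a) it stays in $\Omega\setminus\Omega'$ until time $T'$, when it enters $\Omega'$ along the inner normal;*

*(b) it loses at most $C\gamma(T)\sqrt T$ of energy on $[T,T']$;*

*(c) $g(X(t))\ge1/2$ on $[T+C\sqrt T,2T]$.*

*Proof.* All asymptotic notation refers to $T\to\infty$ and is uniform in the initial energy. Monotonicity gives
$$\frac{\gamma(T)}{\varepsilon}=\gamma(T)\sqrt T\le2\int_{T/2}^T\gamma(t)t^{-1/2}dt=o(1).\tag{10}$$
The speed is always at most 2. Hence a time interval of length $O(1/\varepsilon)$ costs energy $O(\gamma(T)\sqrt T)=o(1)$.

Work in the upper half-plane model. After an isometry, $\Omega$ is the half-disc over $[-7,7]$ and the particle moves down the imaginary axis. Place the ramp on the half-disc $D$ over $[-1,2]$.

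Use Fermi coordinates for $\partial D$, with metric $dr^2+\cosh^2r\,da^2$ and $r>0$ inside $D$. Normalize $a$ so that $\{a=0\}$ is the perpendicular to $\partial D$ ending at the ideal point $0$. This perpendicular is the semicircle over $[-4,0]$. Let $e_r,e_a$ be the unit coordinate vectors. Outside the mirrors, with $J=\dot a\cosh^2r$, the equations are
$$\dot J=-\gamma J,\qquad\ddot r=\frac{J^2\sinh r}{\cosh^3r}-\varepsilon\chi'(r)-\gamma\dot r.\tag{11}$$

*(i) Ascent.* The particle enters $D$ at $i\sqrt2$ after time $O(1)$, with $|J|=v/3\le2/3$. While $r\le1/(4\varepsilon)$, and for times $T+O(1/\varepsilon)$,
$$\tfrac12\dot r^2\ge1-o(1)-\tfrac14-\tfrac29>\tfrac12.$$
It therefore reaches $r=1/(4\varepsilon)$ with $\dot r\ge1$ and $|da/dr|\le\cosh^{-2}r$ along the way. On bounded ranges of $r$, its path converges to the imaginary axis, along which $a\to0$ as $r\to\infty$. Thus $a=o(1)$ on arrival.

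Call $\{r\ge1/(4\varepsilon)\}$ the deep region. There, $1/\cosh r$ is smaller than every power of $\varepsilon$. Since $|\dot a|\le2/\cosh r$, we have $a=o(1)$ throughout any stay of duration $O(T)$. The particle is then close to the ideal point $0$, and $r=-\log(\text{height})+O(1)$. Up to angles $o(1)$, the vector $e_r$ points down and, after orienting $a$, the vector $e_a$ points right.

In the deep region, (11) gives $\ddot r\le-\varepsilon/2$ while $\dot r\ge0$. So $\dot r$ first equals $\sqrt\varepsilon$ at a time $t_1=T+O(1/\varepsilon)$. At that time,
$$\dot X=\sqrt\varepsilon\,(e_r+o(1)),\qquad\varepsilon r\ge1-o(1).$$
Place a mirror on the half-plane $D_1$ with inner normal $(e_r-e_a)/\sqrt2$ at $X(t_1)$. By Lemma A.1, the particle leaves it with velocity $\sqrt\varepsilon(e_a+o(1))$. We verify in (iv) that the mirrors act only at the intended times.

*(ii) Hovering.* Continue with (11) until time $2T$. Put
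$$P=\frac{\dot r}{\sqrt\varepsilon},\qquad Q=\frac{\dot a\cosh r}{\sqrt\varepsilon},\qquad\Gamma=\frac{\gamma}{\sqrt\varepsilon}.$$
Then
$$\dot P=\sqrt\varepsilon\,(Q^2\tanh r-1)-\gamma P,\qquad\dot Q=-(\gamma+\sqrt\varepsilon P\tanh r)Q.$$
The non-negative function
$$H=\tfrac12(P+\Gamma)^2+\tfrac12(Q^2-1)-\log Q$$
is initially $o(1)$. As long as $H\le1$ and the particle is in the deep region,
$$\dot H=-\gamma P(P+\Gamma)+(P+\Gamma)\dot\Gamma+O(e^{-2r})\le\tfrac14\gamma\Gamma^2+\sqrt2\,|\dot\Gamma|+O(e^{-2r}).$$
By (10), both $\int_T^{2T}\gamma\Gamma^2\le(\gamma(T)\sqrt T)^3$ and $\int_T^{2T}|\dot\Gamma|\le\Gamma(T)$ are $o(1)$. Thus $H=o(1)$.

Also $v^2=O(\varepsilon)$, so the energy loss is $O(T\gamma(T)\varepsilon)=O(\gamma(T)\sqrt T)$. Hence $\varepsilon\chi(r)\ge1-o(1)$. Both conditions therefore persist until time $2T$, and $\dot X=\sqrt\varepsilon(e_a+o(1))$ throughout. This gives (c).

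*(iii) Descent.* At $X(2T)$, place a mirror on the half-plane $D_2$ with inner normal $\cos\omega\,e_r+\sin\omega\,e_a$, where $\omega\in[\pi/6,\pi/3]$. The exit velocity is continuous in $\omega$ and equals
$$\sqrt\varepsilon\,(\cos2\omega\,e_a-\sin2\omega\,e_r+o(1)).$$
For some $\omega$, its $e_a$ component vanishes exactly. Then $J=0$, and the particle descends along a geodesic on which $a$ is a constant of size $o(1)$.

Since $\gamma|\dot r|=o(\varepsilon)$, we have $\ddot r\le-\varepsilon/2$ for $r\ge2$. The particle reaches $r=2$ after time $O(1/\varepsilon)$ and continues with speed at least 1 over any bounded distance.

The semicircle over $[-4,0]$ meets the semicircle over $[-6,-3]$ orthogonally. Let $\Omega'$ be the half-plane that the particle enters orthogonally at the same value of $r$, and let $T'$ be the entry time. As $T\to\infty$, $\Omega'$ tends to the half-disc over $[-6,-3]$. It is therefore disjoint from $D$ and from the imaginary axis, and it stays away from $\partial\Omega$. This gives (a) and (b).

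*(iv) The mirrors do not interfere.* Each $D_i$ is a Euclidean half-disc whose radius is at most three times the height of its impact point. In particular, it lies in the deep region.

In that region, the ascent and descent are vertical, and the hovering arc is horizontal, up to angles $o(1)$. The arc arriving at a mirror therefore stays on the outer side of the Euclidean tangent line at the impact point. The departing arc stays on the outer side of the tangent line at the exit point.

Let $\Delta$ be the Euclidean width of the hovering arc. Its heights vary by $o(\Delta)$. Its hyperbolic length is of order $T\sqrt\varepsilon\to\infty$, and is at most $2\Delta$ divided by its minimal height. All its heights are therefore $o(\Delta)$, and so are the diameters of $D_1$ and $D_2$. Thus the two mirrors are disjoint, the nearly vertical ascent misses $D_2$, and the descent misses $D_1$. ∎

*Proof of Theorem 5.4.* Since $\gamma\to0$, the function $\mu(t)=\int_0^te^{-\int_s^t\gamma}ds$ tends to infinity. Fix a half-plane $\Omega_0$ and a large $S$, and put $\Lambda=\sqrt3/\mu(S)$.

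Start from rest at distance $2+\Lambda\int_0^S\mu$ from $\Omega_0$, under the objective $\Lambda\chi(d_{\Omega_0})$. At time $S$ the particle is at distance 2 and has speed $\sqrt3$. It enters $\Omega_0$ orthogonally at time $T_0=S+O(1)$, with energy $3/2+o(1)$.

Apply Lemma 5.5 repeatedly to obtain $g_j$, $\Omega_{j+1}$ and $T_{j+1}\ge2T_j$. By (10), the total energy loss is at most $C\int_{T_0/2}^\infty\gamma(t)t^{-1/2}dt$. For large $S$ this is below $1/4$, so the energy stays in $[1,2]$ and the iteration continues indefinitely. Set
$$f=\Lambda\chi(d_{\Omega_0})+\sum_{j\ge0}g_j.$$

The distance from $X(T_0)$ to $\Omega_j$ is at least $j/C$. Hence the sum is locally finite and $X$ is unbounded. By Lemma 3.1, the Lipschitz and smoothness constants of $g_j$ are $O(T_j^{-1/4})$, which is summable. All terms vanish at $X(T_0)$, so $f$ is admissible with $f^\star=0$.

By (a), only $g_j$ acts during $[T_j,T_{j+1}]$, so the constructed curve solves (1). By (c), the inequality $f(X)\ge1/2$ can fail only on an initial interval and on intervals of length $O(\sqrt{T_j})$ around the times $T_j$.

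For general $\mathcal M$, use the same formula with distances in $\mathcal M$ to the same convex subsets of the plane. Lemma 3.1 shows that $f$ is Lipschitz and admissible, and that its gradient along the plane is tangent to the plane. Thus $X$ is still the solution.

Finally, $T_j=2^jS(1+o(1))$ uniformly in $j$ as $S\to\infty$. Two copies of the construction, with parameters $S$ and $3S/2$, therefore have eventually disjoint exceptional intervals. The sum of their objectives on $\mathbb H^2\times\mathbb H^2$ is at least $1/2$ along the product trajectory for all large $t$. It extends to $\mathcal M$ in the same way, using sets of the form $\mathcal C\times\mathbb H^2$ and $\mathbb H^2\times\mathcal C$. ∎

### 5.4 Failure of minimization in higher rank

**Theorem 5.6.** *Let $\mathcal M$ be a symmetric space of noncompact type and rank at least two. Let $\gamma(t)=\alpha/t^\theta$ with $\alpha>0$ and $1/3<\theta<1$. Then there are a $C^\infty$ Lipschitz admissible $f$ and an unbounded solution $X$ such that*
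$$\lim_{t\to\infty}f(X(t))>f^\star.$$

*Proof.* Lemma B.1 provides commuting Killing fields $Z,Y$, with joint flow $a_{u,w}=\exp(uZ+wY)$, and a point $p$. It also provides $C^\infty$ convex functions $-U,B,\Phi$, with bounded gradients and Hessians, that vanish at $p$ and satisfy
$$U\circ a_{u,w}=U+u,\qquad B\circ a_{u,w}=B+w,\qquad\Phi\circ a_{u,w}=\Phi.\tag{12}$$
At $p$, they satisfy
$$\|Z\|=1,\qquad\|\operatorname{grad}U-Z\|\le\tfrac18,\qquad\nabla_ZZ=-\operatorname{grad}\Phi,\qquad\operatorname{Hess}\Phi>0.\tag{13}$$
Thus the orbit of $Z$ through $p$ is an undamped trajectory for $\Phi$, and $\Phi$ is uniformly strongly convex near it. The proof has four steps.

(i) We combine these functions into a convex function whose slope near a level set decays almost like the inverse distance.

(ii) We choose a curve near that level set with the correct energy balance.

(iii) We correct the gradient along the curve so that it becomes an exact trajectory.

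(iv) We add a convex wall that launches this trajectory from rest.

Replacing $X(t)$ by $X(\Lambda t)$ changes $(\alpha,f)$ into $(\Lambda^{1-\theta}\alpha,\Lambda^2f)$. It therefore suffices to treat one value of $\alpha$. Fix an integer $m\ge2$ with
$$\theta>\frac{m+1}{3m-1}.\tag{14}$$
We choose a small $\eta>0$, then a large $s_0$, and then a small $\alpha$. Until $s_0$ is fixed, $o(1)$ refers to $s_0\to\infty$ and is uniform in $s\ge s_0-2$.

*(i) The background function.* Let $\varphi$ be smooth and convex on $[0,\infty)$, equal to $q^m$ on $[0,1]$ and affine on $[2,\infty)$. Define
$$F(u,y)=\max_{0\le q\le2}\big[\varphi'(q)y-(q\varphi'(q)-\varphi(q))u\big].$$
This function is non-negative, convex and Lipschitz. It is non-increasing in $u$ and non-decreasing in $y$.

For $u>0$ it equals $u\varphi(y_+/u)$, so
$$F(u,y)=y^m/u^{m-1}\qquad(0\le y\le u).$$
For $u\le0$, the maximum is attained at $q=0$ or $q=2$. Hence $F$ is smooth where it is positive. On that set, its Hessian vanishes outside $\{0<y<2u\}$ and is bounded by $C/u\le C'/F$ inside.

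Put $f_1=F(U,\Phi+\eta B)$. It is convex and Lipschitz, and its Hessian is bounded on $\{f_1\ge1/4\}$. Wherever $f_1>0$,
$$\operatorname{Hess}f_1\ge F_y\operatorname{Hess}\Phi.\tag{15}$$

*(ii) The curve.* Let $g$ be a smooth function on $\mathbb R$ with $g(t)=t^{-\theta}$ for $t\ge1$. For $s\ge s_0-2$, define
$$v(s)=\sqrt{m\,s^{-1+1/m}},\qquad t(s)=1+\int_{s_0}^s\frac{d\sigma}{v(\sigma)},$$
$$\lambda(s)=1-\tfrac12v(s)^2+\alpha\int_s^\infty g(t(\sigma))v(\sigma)\,d\sigma.$$
These will be the speed, the time and the value as functions of arclength.

The function $t(s)$ is affine in $s^{(3m-1)/(2m)}$. By (14), the last integral converges. For fixed $s_0$, its $j$-th derivative is $O(s^{-j})$. We can therefore choose $\alpha=\alpha(s_0)=o(1)$ so small that
$$s^j(\lambda-1)^{(j)}=o(1)\qquad(0\le j\le4).\tag{16}$$

Let $\omega(s,u)=\eta^{-1}\lambda(s)^{1/m}u^{1-1/m}$. For $s/2\le u\le2s$, all its partial derivatives of orders one to four are $o(1)$. By the implicit function theorem, the equation
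$$\|u'Z(p)+(\omega_s+\omega_uu')Y(p)\|=1$$
determines $u'$ as a smooth function of $(\omega_s,\omega_u)$ that equals 1 at $(0,0)$.

Solve this differential equation with $u(s_0-2)=s_0-2$, and set $w(s)=\omega(s,u(s))$. Since $u'=1+o(1)$, the solution is global and $u=s(1+o(1))$. Moreover, $w'$ and the derivatives of $u,w$ of orders two to four are $o(1)$.

The curve $c(s)=a_{u(s),w(s)}(p)$ has unit speed, and (12) gives $f_1(c(s))=\lambda(s)$. Up to an isometry $a_{u,w}$, each arc of $c$ of length one is $o(1)$-close in $C^4$ to an arc of the orbit of $Z$ through $p$.

*(iii) Correction of the gradient.* Define
$$e=\lambda'c'-v^2\nabla_sc'-\operatorname{grad}f_1(c).$$
This field is normal to $c$, because $f_1\circ c=\lambda$. Expanding the gradient gives
$$e=\lambda'c'-v^2(\nabla_sc'+\operatorname{grad}\Phi)-F_u\operatorname{grad}U-(F_y-v^2)\operatorname{grad}\Phi-\eta F_y\operatorname{grad}B,$$
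where, along $c$,
$$F_u=-(m-1)\lambda/u,\qquad F_y=m(\lambda/u)^{1-1/m}=v^2(1+o(1)).$$
By (13), (16) and step (ii), the first four terms and their first two covariant derivatives are $o(v^2)$. The field $\operatorname{grad}B$ is invariant under the flow. Hence, for large $s_0$,
$$\|e\|+\|\nabla_se\|+\|\nabla_s^2e\|\le C\eta v^2,\tag{17}$$
with $C$ independent of $\eta$ and $s_0$.

There is a radius $\rho>0$, also independent of $\eta$ and of large $s_0$, for which the normal exponential map of $c$ parametrizes an embedded tube. This map and its inverse have uniform local $C^2$ bounds. Locally, this follows from the $C^4$ approximation in step (ii). Global injectivity follows from $d(c(s),c(s'))\ge|s-s'|/C$, which holds because $U$ is Lipschitz and $u'\ge1/2$.

After decreasing $\rho$, we have $\operatorname{Hess}\Phi\ge\mu>0$ on the tube. On the fiber over $c(s)$, the arguments of $F$ differ by $O(1)$ from their values at $c(s)$. Thus $F_y=v(s)^2(1+o(1))$ and $f_1=1+o(1)$ there.

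For normal vectors $\nu$ at $c(s)$, put
$$\psi(\operatorname{Exp}_{c(s)}\nu)=\beta_1(s-s_0)\,\beta_2(\|\nu\|/\rho)\,\langle e(s),\nu\rangle,$$
and put $\psi=0$ outside the tube. Here $\beta_1,\beta_2$ are fixed smooth cutoffs. The first is 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. The second is 1 near zero and 0 on $[1/2,\infty)$.

By (17), $\psi$ and its first two derivatives are bounded by $C\eta v^2$. By (15), $\operatorname{Hess}f_1\ge\mu v^2/2$ on the tube. We fix $\eta$ with $C\eta<\mu/2$, so that $f_1+\psi$ is convex on $\mathcal M$. Set
$$f_2=\tfrac14\chi\big(4(f_1+\psi)-1\big).$$
This function is non-negative, convex and $C^\infty$, with bounded gradient and Hessian. For each $x$, we have $f_1(a_{R,0}(x))\to0$ as $R\to\infty$. These points therefore lie outside the tube, and
$$f_2(a_{R,0}(x))=0\quad\text{for large }R.\tag{18}$$

For $s\ge s_0$, we have $f_2(c)=\lambda-1/2$ and $\operatorname{grad}f_2(c)=\lambda'c'-v^2\nabla_sc'$. The curve defined by $X(t(s))=c(s)$ thus satisfies, for $t\ge1$,
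$$\nabla\dot X+\gamma\dot X+\operatorname{grad}f_2(X)=(vv'+\gamma v+\lambda')c'=0.$$
It is unbounded, and $f_2(X(t))\to1/2$.

*(iv) Starting from rest.* Continue $X$ backward to $t=0$. We have $\int_0^1\gamma=o(1)$ and $v(s_0)=o(1)$, while $\|\operatorname{grad}f_2\|=O(v(s_0)^2)$ near $c(s_0)$. On $[0,1]$, the curve therefore stays within $o(1)$ of $c(s_0)$, with $\dot X=v(s_0)(Z+o(1))$. Using (13), we now fix $s_0$ so large that
$$\Big\|\frac{\dot X}{\|\dot X\|}-\operatorname{grad}U(X)\Big\|\le\frac14,\qquad\|Z(X)\|\le2\qquad(t\ge0).\tag{19}$$

Let $V=\dot X(0)\ne0$ and $N_0=-\frac\pi2V/\|V\|$. Identify tangent spaces along $X$ by parallel transport. For small $\tau>0$ and $N$ in a small closed ball around $N_0$, define
$$h_N=\tfrac\pi2\big(U(X(\tau))-U\big)+b_N.$$
Here $b_N$ is the non-negative multiple of a Busemann function that vanishes at $X(\tau)$ and has gradient $N+\frac\pi2\operatorname{grad}U$ there. By (19), it is $\frac\pi4$-Lipschitz.

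The function $h_N$ is convex, and at $X(\tau)$ it has value 0 and gradient $N$. By (19) and (12), it is non-increasing both along $X$ and along the orbit of $Z$ through $X(\tau)$.

Choose smooth functions $\chi_\tau$ vanishing on $(-\infty,0]$, with $0\le\chi_\tau''\le1$ and $\chi_\tau'$ bounded, such that $\chi_\tau'(r)\to r_+$ locally uniformly as $\tau\to0$. Put
$$f=f_2+\chi_\tau(h_N/\tau).$$
By (18), $f$ is admissible and $f^\star=0$. The added term and its gradient vanish on $X([\tau,\infty))$, so this part of $X$ is a trajectory for $f$.

Continue it backward from time $\tau$ under $f$. In normal coordinates at $X(\tau)$, write the position at time $\tau(1-\sigma)$ as $\tau y(\sigma)$, for $0\le\sigma\le1$. As $\tau\to0$, the rescaled damping has $L^1$ norm $\int_0^\tau\gamma\to0$. The contributions of $f_2$ and of the Christoffel symbols also tend to zero. By Gronwall's lemma, $y$ converges in $C^1$, uniformly in $N$, to the solution of
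$$y''=-\langle N,y\rangle_+N,\qquad y(0)=0,\quad y'(0)=-V.$$
The velocity at time zero is $-y'(1)$. It is continuous in $N$ and converges uniformly to
$$\Theta(N)=V-(1-\cos\|N\|)\frac{\langle V,N\rangle}{\|N\|^2}N.$$

We have $\Theta(N_0)=0$. The differential of $\Theta$ at $N_0$ is multiplication by $\|V\|$ on $\mathbb RV$ and by $2\|V\|/\pi$ on $V^\perp$, so it is invertible. By invariance of the Brouwer degree, for small $\tau$ there is an $N$ for which the velocity at time zero vanishes exactly. The resulting curve solves (1), and its values tend to $1/2>f^\star$. ∎

### 5.5 The critical damping

**Corollary 5.7.** *Let $\mathcal M$ be a symmetric space of noncompact type. Put $\theta_\star=1/2$ in rank one and $\theta_\star=1/3$ otherwise. For $\gamma(t)=\alpha/t^\theta$ with $\alpha,\theta>0$, the following are equivalent:*

*(a) $\theta\le\theta_\star$;*

*(b) $\gamma$ is minimizing on $\mathcal M$;*

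*(c) for every admissible $f$, every solution is bounded;*

*(d) for every admissible $f$, every solution converges to a minimizer.*

*In this case, $f(X(t))-f^\star=o(t^{-1-\theta})$, and the exponent cannot be improved. The same holds on $\mathbb P^n_{++}$ for $n\ge3$, with $\theta_\star=1/3$.*

*In rank one, a general damping $\gamma$ is minimizing if and only if $\int_1^\infty\gamma(t)t^{-1/2}dt=\infty$.*

*Proof.* Theorem 5.2 shows that (a) implies the other statements and gives the rate. Proposition 5.3 gives optimality of the exponent. If (a) fails, Theorem 5.4 (for $\theta>1/2$) or Theorem 5.6 (for $1/3<\theta\le1/2$) contradicts (b), (c) and (d). On $\mathbb P^n_{++}$, take the counterexample on $SL_n/SO_n$ and make it constant in the Euclidean factor. The last statement combines Theorems 5.1 and 5.4. ∎

**Phase transition.** As $\theta$ increases to $\theta_\star$, the exponent of the guaranteed rate increases linearly to $3/2$ or $4/3$. Immediately beyond $\theta_\star$, even convergence of the values is lost. The location of this transition does not depend on $\alpha$ or on the size of the curvature.

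## 6 Conclusion

We determined which power-law dampings make inertial gradient dynamics a minimization method on a symmetric space of noncompact type. Nesterov's damping $\alpha/t$ is never among them. The containment assumption of Natu et al. (2023) therefore cannot be dropped for any fixed $\alpha$. The damping $\alpha/t^{1/3}$ needs no such assumption and gives the rate $o(t^{-4/3})$ on every Hadamard manifold with curvature bounded below.

Our counterexamples necessarily have unbounded sets of minimizers, since otherwise all sublevel sets, and hence all trajectories, are bounded. They do not affect coercive problems such as the Karcher mean.

Several questions remain open. We do not know whether failure can occur for an open set of initial points, or whether the same exponents govern discrete momentum methods. In higher rank, we have not found the exact integral test for general damping. Finally, for $\mathbb P^2_{++}$, which is the product of a line and a hyperbolic plane, our results leave the range $1/3<\theta\le1/2$ undecided.

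## Appendix A. Supplementaries for Theorem 5.4

**Lemma A.1.** *In the setting of Lemma 5.5, suppose that at a time $t_*\ge T$ the particle is at $x$ with velocity $\sqrt\varepsilon(V+o(1))$, where $\|V\|=1$. Add to the ramp a mirror whose half-plane has inner unit normal $n$ at $x$, with $\langle V,n\rangle\ge1/2$.*

*Then the particle leaves this half-plane after time $O(\varepsilon^{-1/4})$, having stayed within distance $O(\varepsilon^{1/4})$ of $x$. In normal coordinates at $x$, its exit velocity is*
$$\sqrt\varepsilon\,\big(V-2\langle V,n\rangle n+o(1)\big).$$
*The estimates are uniform in $n$, and the exit state is continuous in $n$.*

*Proof.* In normal coordinates, write the position at time $t_*+\varepsilon^{-1/4}\tau$ as $\varepsilon^{1/4}y(\tau)$. The rescaled force of the ramp is $O(\varepsilon^{1/4})$, and the rescaled damping is at most $\gamma(T)\varepsilon^{-1/4}=o(1)$. The rescaled metric tends to the Euclidean one. On bounded sets, the equation therefore converges uniformly to
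$$y''=-\chi'(\langle y,n\rangle)n,\qquad y(0)=0,\quad y'(0)=V.$$
The limiting solution keeps its tangential velocity. By conservation of energy, it returns to $\{\langle y,n\rangle=0\}$ in bounded time with its normal velocity reversed. Entry and exit are uniformly transversal, so continuous dependence gives all the claims. ∎

## Appendix B. Supplementaries for Theorem 5.6

**Lemma B.1.** *Every symmetric space of noncompact type and rank at least two carries commuting Killing fields $Z,Y$, a point $p$, and $C^\infty$ convex functions $-U,B,\Phi$ with bounded gradients and Hessians, vanishing at $p$, such that (12) and (13) hold.*

*Proof.* Let $G$ be the identity component of the isometry group, and let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at a point $o$. The metric on $\mathfrak p$ extends to an invariant form on $\mathfrak g$, which is a positive multiple of the Killing form on each simple ideal. Reversing its sign on $\mathfrak k$ gives an inner product for which $\operatorname{ad}V$ is symmetric whenever $V\in\mathfrak p$.

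Let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Since the rank is at least two, we can choose orthonormal $Z_0,Y\in\mathfrak a$ with $Z_0$ regular. We identify them with their Killing fields.

Put $\Phi(x)=\log\|Z_0(x)\|$, which is invariant under $\exp\mathfrak a$. Its convexity follows from the computation of Kempf and Ness (1979). For $g\in G$, let $\xi=\operatorname{Ad}(g^{-1})Z_0$. Then $\|Z_0(go)\|=\|\xi_{\mathfrak p}\|$ and $\|\xi_{\mathfrak p}\|^2-\|\xi_{\mathfrak k}\|^2=1$. Decomposing $\xi=\sum\xi_\mu$ into eigenvectors of $\operatorname{ad}V$, we obtain
$$2\|Z_0(g\exp(sV)o)\|^2=1+\sum_\mu e^{-2\mu s}\|\xi_\mu\|^2.$$

Consider the probability measure with weights proportional to $\|\xi_\mu\|^2$ at $\mu$, plus an additional weight 1 at zero. At $s=0$, the first derivative of $\Phi$ is minus its mean, and the second derivative is twice its variance. Since $|\mu|\le C\|V\|$, the function $\Phi$ is convex with bounded gradient and Hessian. The second derivative vanishes exactly when $[V,\xi]=0$.

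Let $\mathfrak g_0$ be the centralizer of $Z_0$, and let $\mathfrak n$ be the sum of the positive root spaces. Choose a small $E\in\mathfrak n$ with a non-zero component $E_\beta$ in each positive root space. Since $\operatorname{ad}Z_0$ is invertible on $\mathfrak n$, there is $n\in\exp\mathfrak n$ near the identity with $\operatorname{Ad}(n)Z_0=Z_0+E$. Put $p=n^{-1}o$, so that $\xi=Z_0+E$.

The centralizer of $\xi$ is $\operatorname{Ad}(n)\mathfrak g_0\subset\mathfrak g_0+\mathfrak n$, and $(\mathfrak g_0+\mathfrak n)\cap\mathfrak p=\mathfrak a$. For $V\in\mathfrak a$, we have $[V,\xi]=\sum_\beta\beta(V)E_\beta$. This vanishes only for $V=0$, because the roots span $\mathfrak a^*$. Thus $\operatorname{Hess}\Phi(p)>0$.

Put $\ell=\|Z_0(p)\|$ and $Z=Z_0/\ell$. The Killing identity $\nabla_ZZ=-\frac12\operatorname{grad}\|Z\|^2$ gives $\nabla_ZZ=-\operatorname{grad}\Phi$ at $p$.

For a unit vector $H\in\mathfrak a$, let $b_H$ be the Busemann function of the ray $\exp(sH)o$. It satisfies $b_H\circ\exp H'=b_H-\langle H,H'\rangle$ for $H'\in\mathfrak a$. Hence $U=-\ell\,b_{Z_0}$ and $B=b_{-Y}$ satisfy (12). As $E\to0$, we have $p\to o$ and $\|\operatorname{grad}U(p)-Z(p)\|\to0$, which completes (13). Finally, subtract constants so that $U,B,\Phi$ vanish at $p$. ∎
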